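# Uncomputability of Unassisted Channel Simulation on Mixed Sources, by Reduction from the Quantum Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanian and Leung extended the quantum reverse Shannon theorem to sources that are mixed on the input and the reference. They found the optimal rate with free entanglement and asked for a more computable characterization of the unassisted rate. We show that an algorithm approximating the unassisted rate to within any fixed additive error, for all finite-dimensional sources and channels with rational matrices, would compute the quantum capacity. By a theorem in a recent preprint of Xiao, no such algorithm exists. The main step is that shared randomness is itself a mixed-source simulation task. Simulating an explicit routing channel alongside any task has the same effect as supplying shared randomness at a prescribed rate, up to a known constant and an arbitrarily small error. Independently of Xiao's theorem, we also show that the regularized zero-error functional, which gives the rate in all examples of Khanian and Leung, can exceed the rate by an arbitrarily large amount. The reduction needs a mixed source and does not decide whether the regularized entanglement of purification is computable.

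## I. Introduction

A reverse Shannon theorem gives the amount of noiseless communication needed to simulate many uses of a noisy channel. For classical channels with free shared randomness [1], and for quantum channels with free entanglement [2, 3], the answer is a mutual information. Without assistance, and for a source that is pure on the input and the reference, it is the regularized entanglement of purification [2, 4].

Khanian and Leung [5] placed the classical and quantum problems in one model by allowing the source $\rho^{AR}$ to be mixed. They obtained a single-letter entanglement-assisted rate. They bounded the unassisted rate $Q^*$ from both sides by regularizations of a functional $u(\rho,\gamma)$ with error parameter $\gamma$. In each of their examples, $Q^*$ equals the zero-error expression $u_0=\lim_n\frac1n u(\rho^{\otimes n},0)$. They ask for a more computable characterization of the unassisted rate, for the trade-off with shared randomness, and for the rate under a local error criterion.

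We show that each of these three problems is at least as hard as computing the quantum capacity. Our main result, Theorem 10, is the reduction for the unassisted rate of mixed sources. Together with Xiao's theorem that the quantum capacity is uncomputable [6], it implies that no algorithm approximates $Q^*$ to within a fixed additive error when the dimensions are part of the input. With shared randomness, or with local error, pure sources already suffice (Proposition 12). The reductions themselves do not use Xiao's theorem.

The main new ingredient is a routing task. The sender receives a large quantum system and an address bit. The receiver must place the system in the addressed one of two slots and fill the other with noise. We prove that every nearly optimal code reveals almost all of the address information to the receiver, even when the routing is coded jointly with another task. If the reference is sometimes erased, some addresses leave no trace in the final state, and the parties can use them as shared randomness. For every task, the whole trade-off between qubits and shared randomness is therefore a limit of unassisted rates minus explicit constants (Theorem 9). It also follows that $Q^*$ can lie arbitrarily far below $u_0$ (Proposition 11).

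The closest earlier observation is classical. Hamdi and Gündüz [7] showed that, for a remote source with little shared randomness, simulating a memoryless channel on the encoder's observation can be suboptimal. The routing task is inspired by states and channels with much privacy and little coherence [8, 9]. Our randomness-assisted code combines measurement compression [10, 11] with conditional Schumacher compression, in the spirit of [12, 13], and its relation to distillation is a duality of the kind studied by Devetak [14]. To pass from correlated to independent inputs we use the Holstein–Primakoff limit [15] and a variance estimate related to the convex-split lemma [16]. Correlated and independent copies are also compared in [17, 18]. Undecidability of a restricted zero-error capacity was shown in [19].

Section II defines the model, and Section III introduces the routing task and a rate functional. Sections IV and V treat simulation with and without shared randomness. We discuss the results in Section VI. The appendices prove two lemmas and state the known results that we use.

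**Notation.** Systems are finite dimensional, except for an auxiliary Fock space in Appendix A. Logarithms are binary, $S$ is the von Neumann entropy, and $h$ is the binary entropy. We write $\pi$ for a maximally mixed state and $\Phi$ for a maximally entangled state. The trace distance is $\frac12\|\cdot\|_1$. The map $\mathrm{Sym}$ averages a state over all permutations of its sites. A matrix is *rational* if its entries have rational real and imaginary parts.

## II. Setup

A *task* $\mathsf T$ consists of a source $\rho^{AR}$ and a channel $\mathcal N:A\to BK$. Its target is $\sigma^{BKR}=(\mathcal N\otimes\mathrm{id})\rho$. The sender Alice receives $A$ and outputs $K$, and the receiver Bob outputs $B$. Tasks are tensored by tensoring their sources and channels. A task is rational if $\rho$ and the Choi matrix of $\mathcal N$ are rational.

A code of block length $n$ has a shared uniform seed $z\in\{0,1\}^\ell$, encoders $\mathcal C_z:A^n\to MK^n$, and decoders $\mathcal D_z:M\to B^n$. No entanglement is shared. Let $\xi^{B^nK^nR^n}$ be the output on $\rho^{\otimes n}$, averaged over $z$. The error is
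$$\epsilon_n=\tfrac12\|\xi-\sigma^{\otimes n}\|_1 .$$
Vanishing error is equivalent to the fidelity criterion of [5]. We define $Q_r^*(\mathsf T)$ as the infimum of all $Q$ for which there are codes with
$$\epsilon_n\to0,\qquad \log|M|\le nQ+o(n),\qquad \ell\le nr+o(n).$$

**Remark 1.** Alice can generate seed bits and send them at one qubit each. Hence $Q^*:=Q_0^*$ is the unassisted rate of [5], and a shortfall of $\eta n$ seed bits costs at most $\eta$ in rate. She can also apply $\mathcal N$ herself and send $B$, so $Q^*_r\le\log|B|$. Treating leftover copies in this way gives $Q^*(\mathsf T^{\otimes k})=kQ^*(\mathsf T)$.

The local rate $Q^*_{\rm loc}$ is defined like $Q^*$, with error $\frac1n\sum_i\frac12\|\xi^{B_iK_iR_i}-\sigma\|_1$.

The functional $u(\rho,\gamma)$ of [5] is the minimum of $S(BE')$ over channels $A\to BK$ that reproduce $\sigma$ with fidelity at least $1-\gamma$, and over systems $E'$ obtained by processing the environment of that channel. Schumacher compression of $BE'$ gives $Q^*\le u_0$.

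## III. Routing Task and Rate Functional

**Definition 2.** The *routing task* $\mathsf R_{d,p}$ has input $YC$, with $|Y|=2$ and $|C|=d$. Its channel measures $Y$ and obtains an address $y\in\{0,1\}$. It moves $C$ into the slot $C_y$, prepares $\pi$ in the slot $C_{1-y}$, and outputs only $C_0C_1$, to Bob. The source is
$$(1-p)\Big(\tfrac12\sum_y|yy\rangle\langle yy|^{YY'}\Big)\otimes\Phi^{CC'}\;+\;p\,\pi^{YC}\otimes|e\rangle\langle e| ,$$
where the reference is the direct sum of $Y'C'$ and an erasure flag $|e\rangle$.

**Definition 3.** For a task with a pure source, let
$$w_m=\min\big[I(X:R^m)+S(B^m|X)\big],\qquad w(\mathsf T)=\inf_m\frac{w_m}{m}.$$
The minimum is over finite ensembles $\{p_x,\tau_x\}$ of states on $B^mK^mR^m$ with average $\sigma^{\otimes m}$, and $X$ holds the label $x$.

**Lemma 4.** *The functional $w$ has the following properties.*

1. *We have $w=\lim_m w_m/m$, and $w_m$ is attained with $\log|X|\le mr_0$, where $r_0=2\log(|B||K||R|)+1$.*
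2. *Suppose that, along a sequence $n\to\infty$, some ensembles have averages at vanishing trace distance from $\sigma^{\otimes n}$. Then*
$$w\le S(R)_\rho+\liminf\tfrac1n\big[S(B^n|X)-S(R^n|X)\big].$$
3. *If $K$ is trivial, $S(R)_\rho-w$ is the one-way distillable entanglement from the environment $G$ of $\mathcal N$ to $R$. If $A$ and $R$ are trivial, $w$ is the entanglement cost of $\sigma^{BK}$.*

*Proof.* (1) Product ensembles show that $w_m$ is subadditive. The objective is $mS(R)_\rho$ plus the ensemble average of the continuous function $S(B^m)-S(R^m)$. Carathéodory's theorem gives attainment with at most $(|B||K||R|)^{2m}+1$ labels.

(2) By Uhlmann's theorem, $\sigma^{\otimes n}$ has an extension to $X$ at vanishing distance from the given classical-quantum state. Dephasing $X$ gives an ensemble with average exactly $\sigma^{\otimes n}$. By Fact 13, the two conditional entropies change by $o(n)$.

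(3) The system $G^m$ purifies $\sigma^{\otimes m}$, so the ensembles are those induced by measurements on $G^m$. With one Kraus operator per outcome and trivial $K$, the coherent information of an outcome is $S(R^m)-S(B^m)$. This gives the Devetak–Winter formula [20]. If $A$ and $R$ are trivial, concavity of the entropy makes $w_m$ the entanglement of formation of $\sigma^{\otimes m}$. Its regularization is the entanglement cost [21]. ∎

## IV. Randomness-Assisted Simulation

In this section the source is pure. We find the rate when there is enough shared randomness and then relate it to the quantum capacity.

**Theorem 5.** *If the source of $\mathsf T$ is pure and $r\ge r_0$, then $Q_r^*(\mathsf T)=w(\mathsf T)$.*

*Proof.* For the direct part, take an optimal ensemble as in Lemma 4(1). Applying the dilation of $\mathcal N^{\otimes m}$ and measuring $G^m$ produces this ensemble and defines an instrument on $A^m$. The parties simulate many copies of the instrument by Fact 15. This takes $I(X:R^m)$ transmitted bits and at most $mr_0$ shared bits per copy. Both parties then know $X$, and Alice sends $B^m$ by Schumacher compression conditioned on $X$, at rate $S(B^m|X)$. Finally they discard $X$. Thus $Q_r^*\le w_m/m$ for every $m$.

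For the converse, dilate the encoders and decoders, with environments $W_A$ and $W_B$. Let $Z$ hold the seed. Let $O$ be the outcome of measuring $W_B$ in an orthonormal basis, and put $X=ZO$. Then
$$
\begin{aligned}
\log|M|&\ge S(B^nW_B|Z)=S(K^nW_AR^n|Z)\\
&=I(O:K^nW_AR^n|Z)+S(B^n|X)\\
&\ge nS(R)_\rho-S(R^n|X)+S(B^n|X).
\end{aligned}\tag{1}
$$
The first line uses the decoding isometry and the purity of the state given $Z$. The second uses the purity of the remaining state given $X$. The third discards $K^nW_A$ and uses that $R^n$ is independent of the seed. Lemma 4(2) completes the proof. ∎

Now let $\mathcal M:G'\to R$ be any channel, with Stinespring isometry $V:G'\to RB$, and put $g=|G'|$. For a state $\chi$ on $G'^m$, let $I_c(\chi)=S(R^m)-S(B^m)$, evaluated after applying $V^{\otimes m}$. The quantum capacity is [22]
$$Q_{\rm cap}(\mathcal M)=\lim_m\tfrac1m\max_\chi I_c(\chi)=\sup_m\tfrac1m\max_\chi I_c(\chi).$$

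Let $\phi$ be a state on $G'$ with purification $|\phi\rangle^{GG'}$. The task $\mathsf T_\phi$ has the pure source $V|\phi\rangle$, with $A=GB$, and its channel discards $G$. Thus $K$ is trivial and the target is $V\phi V^\dagger$. Put
$$s(\phi)=S(\mathcal M(\phi))-w(\mathsf T_\phi).$$

The capacity allows inputs that are correlated across channel uses, whereas $s(\phi)$ requires an ensemble with average $\phi^{\otimes m}$. The next two lemmas, proved in Appendices A and B, connect these conditions.

**Lemma 6.** *Let $\phi_m$ be a full-rank state on $G'^m$ whose one-site marginals average to $\phi$. For all large $k$ there is a state $\omega_k\le\mathrm{poly}(k)\,\phi_m^{\otimes k}$ such that $\mathrm{Sym}(\omega_k)$, symmetrized over all $mk$ sites, has two-site marginal $\phi\otimes\phi$.*

**Lemma 7.** *Let $\phi$ have full rank, and let $\omega$ be a state on $L\ge2$ sites such that $\mathrm{Sym}(\omega)$ has two-site marginal $\phi\otimes\phi$. There is a constant $c$ such that, for all $j,\ell\ge1$,*
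$$\big\|\mathrm{Sym}(\omega^{\otimes\ell}\otimes\phi^{\otimes j})-\phi^{\otimes(\ell L+j)}\big\|_1\le c/\sqrt j .$$

For $0<\eta<1$, call a set $\mathcal S$ of states on $G'$ an *$\eta$-cover* if for every state $\chi$ there is a $\phi\in\mathcal S$ such that $\phi-(1-\eta)\chi$ is positive definite.

**Theorem 8.** *For every $\eta$-cover $\mathcal S$,*
$$Q_{\rm cap}(\mathcal M)-2\eta\log g\;\le\;\sup_{\phi\in\mathcal S}s(\phi)\;\le\;Q_{\rm cap}(\mathcal M).$$

*Proof.* Every member of an ensemble with average $(V\phi V^\dagger)^{\otimes m}$ is supported on the range of $V^{\otimes m}$. It therefore has $S(R^m)-S(B^m)\le mQ_{\rm cap}$, which gives the upper bound.

For the lower bound, let $\chi_m$ maximize $I_c$ on $m$ sites, and let $\bar\chi$ be its average one-site marginal. Choose $\phi\in\mathcal S$ of the form $\phi=(1-\eta)\bar\chi+\eta\chi'$, where $\chi'$ is a full-rank state. Then
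$$\phi_m=(1-\eta)\chi_m+\eta\,\chi'^{\otimes m}$$
has full rank and average marginal $\phi$. The entropy of a binary mixture exceeds the average entropy by an amount between $0$ and $1$, and $|I_c|\le m\log g$. Hence
$$I_c(\phi_m)\ge I_c(\chi_m)-2\eta m\log g-1.\tag{2}$$

Take $\omega_k$ from Lemma 6. We claim that
$$I_c(\omega_k)=kI_c(\phi_m)+o(k).\tag{3}$$
Indeed, suppose that states satisfy $\alpha_k\le\mathrm{poly}(k)\alpha^{\otimes k}$. Then $D(\alpha_k\|\alpha^{\otimes k})=O(\log k)$. By superadditivity and convexity of the relative entropy, the average marginal $\bar\alpha_k$ tends to $\alpha$, within the support of $\alpha$. Therefore
$$S(\alpha_k)=-k\operatorname{Tr}\bar\alpha_k\log\alpha-D(\alpha_k\|\alpha^{\otimes k})=kS(\alpha)+o(k).$$
Applying this to both outputs of $V^{\otimes mk}$ gives (3).

Fix $k$, and consider the uniform ensemble of all permutations of $\omega_k^{\otimes j^2}\otimes\phi^{\otimes j}$. Each member has $mkj^2+j$ sites and coherent information $j^2I_c(\omega_k)+jI_c(\phi)$. By Lemma 7, the distance of the average from the tensor power of $\phi$ vanishes as $j\to\infty$. Applying $V$ at every site and using Lemma 4(2), we obtain
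$$s(\phi)\ge I_c(\omega_k)/(mk).$$
Letting $k\to\infty$ and using (3) gives $s(\phi)\ge I_c(\phi_m)/m$. The theorem now follows from (2) as $m\to\infty$. ∎

## V. Unassisted Simulation

We now remove the shared randomness. The following theorem holds for every source, pure or mixed, and every system $K$.

**Theorem 9.** *Let $\mathsf T$ be a task with receiver output $B$. Let $t\ge1$ be an integer, let $0\le p\le\frac12$, and let $d$ be large enough that*
$$\delta:=\frac{3+t^{-1}\log|B|}{\log d}\le\frac12 .$$
*Then*
$$Q^*_{tp}(\mathsf T)-t\,h(\delta)\;\le\;Q^*\big(\mathsf T\otimes\mathsf R_{d,p}^{\otimes t}\big)-t\log(2d)\;\le\;Q^*_{tp}(\mathsf T).$$
*In particular, the middle expression tends to $Q^*_{tp}(\mathsf T)$ as $d\to\infty$.*

*Proof.* A block of length $n$ contains $N=tn$ copies of the routing task.

For the direct part, Alice measures the addresses, keeps a copy, and sends them together with $C^N$. This takes $N\log(2d)$ qubits and lets Bob route exactly. In one copy, the entropy of the address conditioned on the slots and the reference is $p$. Indeed, an unerased reference reveals the address, while after an erasure the slots are in the state $\pi\otimes\pi$ for either address.

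By Fact 16, the parties can hash the addresses into a seed of any rate below $tp$. This seed is asymptotically uniform and independent of the slots and their references. All these systems are independent of the source of $\mathsf T$. The parties use the seed in a code for $\mathsf T$, making up the arbitrarily small shortfall as in Remark 1. The output approaches the product of the targets, which proves the upper bound.

For the converse, take unassisted codes for the product task with error $\epsilon_n\to0$ and $\log|M|\le nQ+o(n)$. We must show that
$$Q^*_{tp}(\mathsf T)\le Q-t\log(2d)+t\,h(\delta).\tag{4}$$
By Remark 1 we may assume that $Q\le\log|B|+t\log(2d)$.

Purify the source of $\mathsf T$ and dilate the encoder and decoder. For $y\in\{0,1\}^N$, let $|\xi_y\rangle$ be the final pure state when the routing input is $|y\rangle\otimes|\Phi\rangle^{\otimes N}$. Let $\mathbf B$ denote everything Bob then holds, namely $B^n$, the $2N$ slots, and his environment. All the states $\xi_y^{\mathbf B}$ are supported on one projector $P$ of rank $|M|$. Write $\mathbf B=C_y\mathbf B_y$, where $C_y$ now denotes the $N$ addressed slots. Expectations over $y$ are uniform.

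*Step 1: all systems are routed correctly.* Let $J\subseteq[N]$ be the set of unerased references. It contains each index independently with probability $1-p$. Let $\Phi_{J,y}$ be the projector that tests, for every $i\in J$, that $C_i'$ and its addressed slot are in the state $\Phi$. The reference reveals $J$ and $y_J$, and the target passes this test with certainty. Hence
$$\mathbb E_{y,J}\langle\xi_y|\mathbb 1-\Phi_{J,y}|\xi_y\rangle\le\epsilon_n .$$

Since $p\le\frac12$, two sets with the distribution of $J$ can be coupled so that their union is $[N]$. The union bound for commuting projectors gives
$$\mathbb E_y\langle\xi_y|\mathbb 1-\Phi_{[N],y}|\xi_y\rangle\le2\epsilon_n .$$
Consequently there are unit vectors $|\zeta_y\rangle$ in the range of $\Phi_{[N],y}$, and states $\beta_y$ on $\mathbf B_y$, such that
$$\zeta_y^{\mathbf B}=\pi^{C_y}\otimes\beta_y,\qquad e_y:=\tfrac12\|\xi_y-\zeta_y\|_1,\qquad\mathbb E_ye_y\le\sqrt{2\epsilon_n}.$$

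Let $\Pi_y^{(k)}$ project onto $k$ leading eigenvectors of $\beta_y$, or onto all of $\mathbf B_y$ if $k\ge|\mathbf B_y|$. By Ky Fan's maximum principle, every operator $T$ on $\mathbf B$ satisfies
$$0\le T\le\mathbb 1,\quad\operatorname{Tr}T\le kd^N\quad\Longrightarrow\quad\operatorname{Tr}T\zeta_y\le\operatorname{Tr}\Pi_y^{(k)}\beta_y.\tag{5}$$

*Step 2: Bob can almost decode the addresses.* Put
$$k_1=\lceil|M|/d^N\rceil,\qquad T_y=\mathbb 1^{C_y}\otimes\Pi_y^{(k_1)}.$$
Then $\log k_1\le n\log|B|+N+o(n)$. Applying (5) to $P$ gives $\operatorname{Tr}T_y\zeta_y\ge1-e_y$.

Suppose that $y'$ differs from $y$ in $j$ places. The marginal of $\zeta_y$ on $\mathbf B_{y'}$ has $j$ maximally mixed slots as tensor factors, so its operator norm is at most $d^{-j}$. Therefore
$$\operatorname{Tr}T_{y'}\zeta_y\le k_1d^{-j}.$$

A Hamming ball of radius $\delta N$ has at most $2^{Nh(\delta)}$ points. We can thus greedily colour $\{0,1\}^N$ with at most $2^{Nh(\delta)}$ colours, so that distinct strings of one colour are more than $\delta N$ apart. Within each colour class, let $\{\Lambda_y\}$ be the square-root measurement of the operators $T_y$. Then
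$$
\begin{aligned}
1-\operatorname{Tr}\Lambda_y\zeta_y&\le2e_y+4\cdot2^Nk_1d^{-\delta N}\\
&\le2e_y+2^{-N+o(n)}.
\end{aligned}\tag{6}
$$
The first line is Fact 14, and the second uses $\delta N\log d=3N+n\log|B|$.

*Step 3: little of the message is left for $\mathsf T$.* The operators $\Lambda_y$ of one colour sum to at most $\mathbb 1$. Hence $\sum_y\operatorname{Tr}P\Lambda_yP\le2^{Nh(\delta)}|M|$. Put
$$\kappa=n\,2^{Nh(\delta)}|M|/(2d)^N .$$
By Markov's inequality, $\operatorname{Tr}P\Lambda_yP\le\kappa d^N$ for all but a fraction $1/n$ of the strings. Moreover,
$$\operatorname{Tr}P\Lambda_yP\zeta_y\;\ge\;\operatorname{Tr}\Lambda_y\xi_y-e_y\;\ge\;1-4e_y-o(1),\tag{7}$$
where the first inequality uses $P\xi_yP=\xi_y$ and the second uses (6).

Since $\|\zeta_y^{\mathbf B}\|_\infty\le d^{-N}$, these bounds force $\kappa\ge1-o(1)$. Thus $k_2=\lceil\kappa\rceil$ is at most $2\kappa$ for large $n$, and
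$$\log k_2\le n\big[Q-t\log(2d)+t\,h(\delta)\big]+o(n).\tag{8}$$
Apply (5) to $P\Lambda_yP$ for the strings that satisfy the Markov bound. Using (7), and then replacing $\zeta_y$ by $\xi_y$, we obtain
$$\mathbb E_y\operatorname{Tr}\Pi_y^{(k_2)}\xi_y\to1.\tag{9}$$

*Step 4: a code for $\mathsf T$.* Suppose that both parties know $y$. Alice prepares $|y\rangle\otimes|\Phi\rangle^{\otimes N}$ herself and applies both the encoding and the decoding isometry. She compresses $\mathbf B_y$ to the range of $\Pi_y^{(k_2)}$, substituting a fixed state if the projection fails, and sends it. Bob embeds it back into $\mathbf B_y$ and outputs $B^n$. Call the resulting state on $B^nK^nR^n$ $\hat\xi_y$. By (9) and the gentle measurement lemma,
$$\mathbb E_y\big\|\hat\xi_y-\xi_y^{B^nK^nR^n}\big\|_1\to0.$$

It remains to shorten the seed. In the original code, read $(J,y_J)$ from the reference and discard the other routing systems. In the target, $(J,y_J)$ is independent of $B^nK^nR^n$, so
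$$\mathbb E_{J,y_J}\,\tfrac12\Big\|\mathbb E_{y_{J^c}}\xi_y^{B^nK^nR^n}-\sigma^{\otimes n}\Big\|_1\le\epsilon_n .$$
The same average with $\hat\xi_y$ therefore vanishes. Also, $|J^c|\le pN+N^{2/3}$ with probability tending to one. For each $n$ we can thus fix $(J,y_J)$ so that this size bound holds and the error vanishes. Using $y_{J^c}$ as the seed gives codes for $\mathsf T$ with randomness rate $tp$ and message dimension $k_2$. Now (8) proves (4). ∎

By Lemma 4(3) and Theorems 5 and 9, the entanglement cost and the one-way distillable entanglement of every state can be read off, to any accuracy, from an unassisted simulation rate. Theorem 8 extends this to the quantum capacity.

**Theorem 10.** *There is an algorithm that, given the rational Choi matrix of a channel $\mathcal M$ and a rational $\varepsilon>0$, outputs finitely many rational numbers $c_j$ and rational tasks $\mathsf T_j$, with mixed sources and trivial $K$, such that*
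$$\Big|Q_{\rm cap}(\mathcal M)-\max_j\big[c_j-Q^*(\mathsf T_j)\big]\Big|\le\varepsilon .$$
*Consequently, by Xiao's theorem (Fact 18), there is no constant $a$ for which an algorithm approximates $Q^*$ to within $a$ on all rational tasks with trivial $K$. The dimensions are part of the input.*

*Proof.* The algorithm makes four approximations, each with error at most $\varepsilon/4$.

First, rational isometries are dense among isometries, by the Cayley transform. Take $|B|=g|R|$ and search for a rational isometry $V:G'\to RB$ whose channel has a Choi matrix close to that of $\mathcal M$. Fact 17 gives a computable precision at which the capacities differ by at most $\varepsilon/4$. We use this $V$ from now on.

Second, choose a rational $\eta\in(0,1)$ with $2\eta\log g\le\varepsilon/4$. List finitely many pure states on $GG'$, with rational density matrices, whose marginals on $G'$ approximate every state to operator-norm distance less than $\eta/g$. These marginals $\phi_j$ form an $\eta$-cover: given $\chi$, take the one that approximates $(1-\eta)\chi+\eta\pi$. Each task $\mathsf T_{\phi_j}$ is rational. By Theorem 8, $\max_js(\phi_j)$ is within $\varepsilon/4$ of the capacity.

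Third, choose an integer $t\ge2r_0$, and then a power of two $d$ with $\delta\le\frac12$ and $t\,h(\delta)\le\varepsilon/4$. Set
$$\mathsf T_j=\mathsf T_{\phi_j}\otimes\mathsf R_{d,1/2}^{\otimes t}.$$
By Theorems 5 and 9, $Q^*(\mathsf T_j)$ is within $\varepsilon/4$ of $w(\mathsf T_{\phi_j})+t\log(2d)$.

Fourth, compute a rational $c_j$ within $\varepsilon/4$ of $S(\operatorname{Tr}_BV\phi_jV^\dagger)+t\log(2d)$. Adding the four errors proves the first statement.

Finally, suppose that an algorithm approximates $Q^*$ to within $a$. Running it on $\mathsf T_j^{\otimes k}$ approximates $Q^*(\mathsf T_j)$ to within $a/k$, by Remark 1. We could then compute $Q_{\rm cap}$ to any accuracy, contrary to Fact 18. ∎

Theorem 9 also gives explicit examples, which do not rely on any undecidability result.

**Proposition 11.** *For every integer $q\ge2$ and every $\varepsilon>0$ there are tasks $\mathsf S$ and $\mathsf R$ with $Q^*(\mathsf S)=\log q$ and*
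$$Q^*(\mathsf S\otimes\mathsf R)\le Q^*(\mathsf R)+\varepsilon,\qquad u_0(\mathsf S\otimes\mathsf R)\ge Q^*(\mathsf S\otimes\mathsf R)+\log q-\varepsilon .$$

*Proof.* Let $\mathsf S$ have no input, and let it prepare on $BK$ the maximally mixed state of the symmetric subspace of $\mathbb C^q\otimes\mathbb C^q$. Its unassisted rate is the regularized entanglement of purification [4, 5], which equals $\log q$ [23]. This state is separable, so $w(\mathsf S)=0$.

Choose $t\ge2r_0$, and then $d$ with $\delta\le\frac12$ and $t\,h(\delta)\le\varepsilon$. Put $\mathsf R=\mathsf R_{d,1/2}^{\otimes t}$. Theorem 5, and Theorem 9 applied to $\mathsf S$ and to the trivial task, give
$$Q^*(\mathsf S\otimes\mathsf R)\le t\log(2d)\le Q^*(\mathsf R)+\varepsilon .$$

At any block length, a channel that reproduces the target exactly for $p=\frac12$ does so on the branch without erasures. It is therefore exact for $p=0$, and the converse is immediate. The input marginal does not depend on $p$, so neither does the entropy minimized in $u$. Hence
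$$u_0(\mathsf S\otimes\mathsf R)=u_0(\mathsf S\otimes\mathsf R_{d,0}^{\otimes t})\ge Q^*(\mathsf S\otimes\mathsf R_{d,0}^{\otimes t})\ge\log q+t\log(2d)-\varepsilon,$$
where the last inequality is Theorem 9 with $p=0$. ∎

**Proposition 12.** *Theorem 10 holds with pure sources if $Q^*$ is replaced by the rate $\inf_rQ_r^*$ with free shared randomness, or by the local rate $Q^*_{\rm loc}$.*

*Proof.* Use the tasks $\mathsf T_{\phi_j}$ without routing, and omit $t\log(2d)$ from $c_j$. The first rate equals $w$ by Theorem 5. For the second it suffices to show that
$$S(\mathcal M(\phi))-Q_{\rm cap}(\mathcal M)\le Q^*_{\rm loc}(\mathsf T_\phi)\le w(\mathsf T_\phi).$$

For the upper bound, Alice sends one seed for a code of block length $\lfloor\sqrt n\rfloor$ from Theorem 5. The parties reuse this seed on every block, and the leftover copies are sent uncompressed. The local error and the rate overhead both vanish.

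For the lower bound, start from (1), which holds for every code. Let $\epsilon_i$ be the error at site $i$. At each site $B_iR_i$ in turn, measure $VV^\dagger$ and, on failure, substitute a fixed state in the range of $V$. The operation at site $i$ moves the global state by at most $2\sqrt{\epsilon_i}$ in trace distance. It leaves the joint state of $X$ and the other sites unchanged. By Fact 13, applied to site $i$ conditioned on the rest, the total changes in $S(R^n|X)$ and $S(B^n|X)$ are $o(n)$. The resulting ensemble is supported on the range of $V^{\otimes n}$, so it satisfies $S(R^n|X)-S(B^n|X)\le nQ_{\rm cap}$. This proves the lower bound.

For either rate, a fixed additive error is removed by applying the reduction to $\mathcal M^{\otimes k}$, whose capacity is $kQ_{\rm cap}(\mathcal M)$. ∎

## VI. Discussion

With free entanglement, a mixed reference only adds a finite-dimensional minimization to the reverse Shannon theorem [5]. Without assistance, it has a further effect. Information that Bob is forced to learn may leave no trace in the outputs or the reference, and it then serves as shared randomness. This is why the unassisted model contains the randomness-assisted one, and why the zero-error functional misses the rate. Given Xiao's theorem, no formula for $Q^*$ can be both valid for all tasks and computable.

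The most natural remaining case is a pure source with global error and no shared randomness, where the rate is the regularized entanglement of purification. Our method does not reach it, because the routing task supplies no randomness when the reference is never erased. We also have no result for fixed dimensions, and we have not addressed the trade-off with a limited rate of entanglement.

## Appendix A: Proof of Lemma 6

The case $g=1$ is trivial, so assume $g\ge2$. The state $\phi$ has full rank. Let $H_1,\dots,H_{g^2-1}$ be a basis of the Hermitian operators with $\operatorname{Tr}\phi H_a=0$. Define a real symmetric matrix $\Sigma$ and a real antisymmetric matrix $\Omega$ by
$$\operatorname{Tr}\phi H_aH_b=\Sigma_{ab}+\tfrac i2\Omega_{ab}.$$
This is a Gram matrix of independent vectors, so $\Sigma+\frac i2\Omega>0$.

On $L=mk$ sites, put $F_a^{(k)}=L^{-1/2}\sum_{i=1}^LH_a^{(i)}$. Let $\mu(\omega)$ list the first moments and the symmetrized second moments of these operators in a state $\omega$. It suffices to achieve $\mu(\omega)=(0,\Sigma)$. Indeed, vanishing first moments force the one-site marginal of $\mathrm{Sym}(\omega)$ to be $\phi$. If $\omega^{(2)}$ is its two-site marginal, the second moments are then
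$$\Sigma_{ab}+(L-1)\operatorname{Tr}\omega^{(2)}(H_a\otimes H_b).$$
These equal $\Sigma$ only if $\omega^{(2)}=\phi\otimes\phi$.

Let $|0\rangle\in\mathcal H=G^mG'^m$ purify $\phi_m$, where $|G|=g$, and extend it to an orthonormal basis $|0\rangle,\dots,|\nu\rangle$. Count the factors in each of the states $|1\rangle,\dots,|\nu\rangle$. This identifies the symmetric subspace of $\mathcal H^{\otimes k}$ with the part of the $\nu$-mode Fock space that has particle number $\hat n\le k$. Put $h^a=m^{-1/2}\sum_{i=1}^mH_a^{(i)}$, so that $h^a_{00}=0$. Under this identification,
$$F_a^{(k)}=\sum_{j\ge1}\Big(h^a_{j0}\,b_j^\dagger\sqrt{1-\hat n/k}+\text{h.c.}\Big)+\frac1{\sqrt k}\sum_{j,l\ge1}h^a_{jl}\,b_j^\dagger b_l .$$
On vectors of bounded particle number, this converges to $F_a=\sum_j(h^a_{j0}b_j^\dagger+\text{h.c.})$. The limiting operators satisfy
$$[F_a,F_b]=\langle0|[h^a,h^b]|0\rangle=i\Omega_{ab}.$$
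They are linearly independent over the reals. Indeed, $\sum_ac_aF_a=0$ gives $\sum_ac_ah^a|0\rangle=0$. Since $\phi_m$ has full rank, this implies $\sum_ac_ah^a=0$, and hence $c=0$.

We claim that every moment list $(v,\Sigma')$ near $(0,\Sigma)$ is realized for the $F_a$ by a Gaussian state. Extend the $F_a$ to a basis of all real linear combinations of positions and momenta, with commutator matrix $i\tilde\Omega$. A Gaussian state with covariance matrix $\Gamma$ and any prescribed mean exists whenever $\Gamma+\frac i2\tilde\Omega\ge0$ [24]. Near $(0,\Sigma)$ we have $\Sigma'-vv^T+\frac i2\Omega>0$. By the Schur complement criterion, $\Gamma=(\Sigma'-vv^T)\oplus\lambda\mathbb 1$ satisfies the condition for large $\lambda$. This proves the claim.

Choose finitely many Gaussian states whose moment lists are the vertices of a simplex with $(0,\Sigma)$ in its interior. Truncate each to $\hat n\le n_0$ and normalize it. The moments converge as $n_0\to\infty$, because the mean particle number is finite and $F_a(\hat n+1)^{-1/2}$ is bounded. Fix $n_0$ so that $(0,\Sigma)$ is still in the interior. For all large $k$ it remains there when $F_a$ is replaced by $F_a^{(k)}$. Some mixture of the truncated states, viewed on $\mathcal H^{\otimes k}$, therefore has moments exactly $(0,\Sigma)$. Let $\omega_k$ be its marginal on $G'^{mk}$.

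The mixture is supported on $\hat n\le n_0$, so it is bounded above by
$$\sum_{T\subseteq[k],\,|T|=n_0}\mathbb 1^T\otimes(|0\rangle\langle0|)^{\otimes T^c}.$$
Tracing out the purifying systems gives
$$\omega_k\le\binom k{n_0}\Big(\frac{g^m}{\lambda_{\min}(\phi_m)}\Big)^{n_0}\phi_m^{\otimes k}.\qquad∎$$

## Appendix B: Proof of Lemma 7

Let $\mathcal P(X)=(\operatorname{Tr}X)\phi$. Expanding $\mathrm{id}=\mathcal P+(\mathrm{id}-\mathcal P)$ at each site gives the Hoeffding decomposition
$$\mathrm{Sym}(\omega)=\sum_{T\subseteq[L]}\Delta_{|T|}^T\otimes\phi^{\otimes T^c}.$$
Here $\Delta_0=1$. For $a\ge1$, the operator $\Delta_a$ acts on $a$ sites, is permutation invariant, and has zero partial trace over each site. The hypothesis says that $\Delta_1=\Delta_2=0$. For $n\ge L$ it follows that
$$\mathrm{Sym}(\omega\otimes\phi^{\otimes(n-L)})-\phi^{\otimes n}=\sum_{a=3}^L\frac{\binom La}{\binom na}\sum_{T\subseteq[n],\,|T|=a}\Delta_a^T\otimes\phi^{\otimes T^c}.$$

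Use the inner product $\langle X,Y\rangle=\operatorname{Tr}X^\dagger(\phi^{\otimes n})^{-1}Y$. Its norm $\|\cdot\|_\phi$ dominates the trace norm, by the Cauchy–Schwarz inequality. Terms with different sets $T$ are orthogonal, as is seen by tracing out a site that belongs to only one of the two sets. The squared norm of the right side is therefore
$$\sum_{a=3}^L\binom La^2\binom na^{-1}\|\Delta_a\|_\phi^2=O(n^{-3}).$$
Hence the left side has trace norm at most $c'n^{-3/2}$ for a constant $c'$.

Now replace the $\ell$ copies of $\omega$ by $\phi^{\otimes L}$, one at a time. At step $i$ we may first symmetrize the current copy together with the $j+(i-1)L$ sites that are already in the state $\phi$, because the full symmetrization absorbs this operation. The total change in trace norm is at most
$$c'\sum_{i\ge1}(j+iL)^{-3/2}\le2c'/\sqrt j.\qquad∎$$

## Appendix C: Miscellaneous Facts

**Fact 13** (Alicki–Fannes–Winter [25]). *If two states on $UE$ have trace distance at most $\epsilon\le1$, their values of $S(U|E)$ differ by at most $2\epsilon\log|U|+(1+\epsilon)h\big(\frac{\epsilon}{1+\epsilon}\big)$.*

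**Fact 14** (Hayashi–Nagaoka [26]). *Let $0\le T_y\le\mathbb 1$, $T=\sum_yT_y$ and $\Lambda_y=T^{-1/2}T_yT^{-1/2}$. Then $\mathbb 1-\Lambda_y\le2(\mathbb 1-T_y)+4\sum_{y'\ne y}T_{y'}$.*

**Fact 15** (Measurement compression [10, 11]). *Let an instrument with outcome $X$ act on the system $A$ of a pure state on $AR$. Many copies can be simulated with classical communication at any rate above $I(X:R)$ and shared randomness at any rate above $S(X|R)$. Alice obtains the quantum outputs, and both parties obtain the outcomes. The trace-distance error on these systems together with the references vanishes.*

**Fact 16** (Privacy amplification [20, 27]). *For a classical-quantum state $\theta^{YE}$ and $0\le r<S(Y|E)$, there are functions $f_N$ from $Y^N$ to $\lfloor rN\rfloor$ bits such that the joint state of $f_N(Y^N)$ and $E^N$ has vanishing trace distance from $\pi\otimes(\theta^E)^{\otimes N}$.*

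**Fact 17** (Leung–Smith [28]). *If two channels with output $R$ satisfy $\|\mathcal M-\mathcal M'\|_\diamond\le\epsilon\le\frac12$, their quantum capacities differ by at most $8\epsilon\log|R|+4h(\epsilon)$.*

**Fact 18** (Xiao [6]). *No algorithm, given the dimensions and the rational Choi matrix of a channel, always outputs its quantum capacity to within an additive error of one.*

## References

[1] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, IEEE Trans. Inf. Theory 48, 2637 (2002).

[2] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, IEEE Trans. Inf. Theory 60, 2926 (2014).

[3] M. Berta, M. Christandl and R. Renner, Commun. Math. Phys. 306, 579 (2011).

[4] B. M. Terhal, M. Horodecki, D. W. Leung and D. P. DiVincenzo, J. Math. Phys. 43, 4286 (2002).

[5] Z. B. Khanian and D. Leung, *Quantum reverse Shannon theorem revisited*, arXiv:2504.07068.

[6] M. Xiao, *The uncomputability of quantum capacity*, arXiv:2612.19998.

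[7] Y. Hamdi and D. Gündüz, *Remote channel synthesis*, arXiv:2507.15757.

[8] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. 94, 160502 (2005).

[9] D. Leung, K. Li, G. Smith and J. A. Smolin, Phys. Rev. Lett. 113, 030502 (2014).

[10] A. Winter, Commun. Math. Phys. 244, 157 (2004).

[11] M. M. Wilde, P. Hayden, F. Buscemi and M.-H. Hsieh, J. Phys. A 45, 453001 (2012).

[12] I. Devetak and T. Berger, IEEE Trans. Inf. Theory 48, 1580 (2002).

[13] P. Hayden, R. Jozsa and A. Winter, J. Math. Phys. 43, 4404 (2002).

[14] I. Devetak, Phys. Rev. Lett. 97, 140503 (2006).

[15] T. Holstein and H. Primakoff, Phys. Rev. 58, 1098 (1940).

[16] A. Anshu, V. K. Devabathini and R. Jain, Phys. Rev. Lett. 119, 120506 (2017).

[17] G. Mazzola, D. Sutter and R. Renner, *Almost-iid information theory*, arXiv:2603.15792.

[18] *The cost of independence in quantum state preparation and channel simulation*, arXiv:2612.29274.

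[19] A. Bhattacharyya, A. Mehta and Y. Zhao, *On the undecidability of quantum channel capacities*, arXiv:2601.22471.

[20] I. Devetak and A. Winter, Proc. R. Soc. A 461, 207 (2005).

[21] P. Hayden, M. Horodecki and B. M. Terhal, J. Phys. A 34, 6891 (2001).

[22] I. Devetak, IEEE Trans. Inf. Theory 51, 44 (2005).

[23] M. Christandl and A. Winter, IEEE Trans. Inf. Theory 51, 3159 (2005).

[24] A. S. Holevo, *Probabilistic and Statistical Aspects of Quantum Theory* (North-Holland, 1982), Ch. 5.

[25] A. Winter, Commun. Math. Phys. 347, 291 (2016).

[26] M. Hayashi and H. Nagaoka, IEEE Trans. Inf. Theory 49, 1753 (2003).

[27] R. Renner and R. König, in *Theory of Cryptography*, LNCS 3378, 407 (2005).

[28] D. Leung and G. Smith, Commun. Math. Phys. 292, 201 (2009).
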